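# Active Learning via Regression: How Far Beyond Realizability?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for regression-based active learning replace realizability with the assumption that the least-squares fit on every subdistribution induces the Bayes classifier. We ask how much misspecification this assumption permits. For smooth linear classes and continuous inputs in two or more dimensions, we show that it permits none. We then prove a dimension-free stable version for affine classes in three or more dimensions, under a family of marginals that includes all log-concave ones. Every conditional probability at distance $\alpha$ from the class has a subdistribution of mass $\Omega(\alpha)$ whose fit misclassifies a constant fraction of the population. The linear rate is optimal. The distance can be measured in $L_p$ for every $p<3$, and for no $p>3$.

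## 1. Introduction

We study binary classification under a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$ and conditional probability $\eta(x)=\mathbb P[Y=1\mid X=x]$. A regression-based learner fits a function $f$ from a convex class $\mathcal F$ under the squared loss and predicts with $h_f=\mathbb 1\{f>1/2\}$. Analyses of such learners in the active setting usually assume realizability, $\eta\in\mathcal F$, or an approximate form of it (Hanneke and Yang (2019); Zhu and Nowak (2022)).

An active learner sees labels only in the region $Q$ where it queries, so its regression estimates

$$f_Q:=\operatorname*{argmin}_{f\in\mathcal F}\ \mathbb E\left[(f(x)-y)^2\mid x\in Q\right].$$

Aiyer et al., and Ganju et al. (2025) in the multiclass setting, give guarantees comparable to the realizable ones by assuming that every $f_Q$ induces the Bayes classifier with a margin. This condition concerns signs and margins, and does not ask $f_Q$ to be close to $\eta$. However, the non-realizable examples in these works are one-dimensional or finitely supported.

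In this paper, we ask which $\eta$ satisfy the condition when the inputs are continuous and multivariate. For a linear space of smooth features, we show that the condition is equivalent to realizability. This holds even when the two classes are separated by a gap, so that small changes of the fit have no effect on the classifier. For an arbitrary convex class of such features that contains the constants, the condition forces $\eta$ to lie piecewise in the span of the class.

One might hope to escape this conclusion by ignoring small regions, or by tolerating some misclassified points. Our main result shows that neither helps much. For affine classes, suppose the fit on each region of mass above $\tau$ is correct outside a set of small constant mass. Then $\eta$ is within $O(\tau)$ of an affine function, with a constant independent of the dimension. We assume no smoothness of $\eta$ and no lower bound on the density.

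The closest earlier result is that of Buja et al. (2019), who build on White (1980): the least-squares fit is *unchanged* by all reweightings of the inputs exactly when the model is correct. We need only that the fits classify correctly, and we obtain a sharp rate. On a finite design, the weighted fits form a bounded set, so no such rigidity holds (Gilstein and Leamer (1983); Ben-Tal and Teboulle (1990)). Amortila et al. (2024) and Maran and Szepesvári (2026) show that changes of design can amplify misspecification for worst-case targets, whereas our lower bound holds for every target. Gupta and Rothenhäusler (2023) and Moitra and Rohatgi (2023) study how to measure the sensitivity of a given regression to reweighting.

Our proof uses the asymmetric least squares of Newey and Powell (1987) to construct reweightings. It then glues local affine approximations in the manner of low-degree tests (Raz and Safra (1997)).

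### 1.1. Preliminary Definitions

Throughout, $\mu$ has a density on $\mathbb R^d$. Integrals and $L_p$ norms are taken with respect to $\mu$.

**Assumption 1 (Subdistribution Assumption at Level $\tau$)** *There is a non-decreasing $\psi$ such that, whenever $\mu(Q)>\tau$, almost surely:*

1. *$h_{f_Q}=h_\eta$, and*
2. *$|f_Q-\frac12|\ge\psi(|\eta-\frac12|)$.*

Level $0$ is Assumption 13 of Aiyer et al. Our rigidity results use only the first part. Following Ganju et al. (2025), "almost surely" refers to $\mu$. The violations we construct also occur with positive probability inside $Q$, so the results cover that weaker reading as well.

**Definition 2 (Smooth Feature Space)** *Let $\mathcal X\subseteq\mathbb R^d$ be open. A finite-dimensional space $V\subseteq C^1(\mathcal X)\cap L_2$ containing the constants is a smooth feature space if:*

1. *every nonzero $v\in V$ is nonzero almost everywhere, and*
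2. *for almost every $x$, the space $\{\nabla v(x):v\in V\}$ has dimension at least two.*

On a connected domain, both conditions hold for real-analytic features as soon as two of them have independent gradients at one point. This covers polynomial, Fourier and Gaussian features in the usual multivariate settings.

**Definition 3 (Regular Marginal)** *For $d\ge3$, the marginal $\mu$ is $K$-regular if its orthogonal projection onto every three-dimensional subspace has density at most $Ke^{-|y|/K}$ at each point $y$.*

Isotropic log-concave distributions are $K$-regular for an absolute constant $K$ (Klivans et al. (2009)). Conditioning on an event of probability $1/B$ multiplies $K$ by at most $B$. In particular, regular marginals can have a gap around the decision boundary.

A *weight* is a measurable $q:\mathcal X\to[0,1]$ with $\int q>0$. We write $f_q$ for the minimizer of $\int q(f-\eta)^2$. It is unique in both settings above, since the weighted Gram matrix is positive definite.

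**Lemma 4** *Suppose $\mathcal F$ spans a finite-dimensional subspace of $L_2$. For every weight $q$ and measurable $W$, there is a set $Q$ with $f_Q=f_q$, $\mu(Q)=\int q$ and $\mu(Q\cap W)=\int_Wq$.*

**Proof** Since $\mu$ has no atoms, for any finitely many integrable $\varphi_i$ there is a $Q$ with $\int_Q\varphi_i=\int q\varphi_i$ for all $i$. This is Lyapunov's theorem in the form of Dvoretzky et al. (1951). Apply it to $1$, $\mathbb 1_W$, and all pairwise products of $\eta$ and the basis functions. ■

## 2. Exact Rigidity via Interpolation

Realizability implies Assumption 1 at level $0$. Our first result gives the converse.

**Theorem 5** *Let $\mathcal F$ be a closed convex class that spans a smooth feature space $V$, and suppose Assumption 1.1 holds at level $0$.*

1. *If $\mathcal F=V$, then $\eta\in\mathcal F$ up to a null set.*
2. *If $\mathcal F$ contains the constants in $[0,1]$ and $h_\eta$ is not almost surely constant, then there are $f_1,f_2,\ldots\in V$ with $\eta(x)\in\{f_1(x),f_2(x),\ldots\}$ almost surely. If also $\mathcal X$ is connected and $\eta$ and the members of $V$ are real-analytic, then $\eta\in V$.*

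**Proof Idea:** Let $m=\dim V$. An interpolant of $\eta$ at $m$ points is a limit of subdistribution fits, so it cannot misclassify. Fixing $m-1$ points leaves a line of interpolants, part of which is therefore forbidden. Letting the last point approach one of the others shows that some interpolant on this line is tangent to $\eta$. In two or more dimensions, tangency imposes so many conditions that this interpolant no longer depends on one of the remaining points. Moving that point traces out $\eta$. The proof is in Appendix A.

**Example 1** *Let $d\ge2$ and $\eta(x)=1/(1+e^{-\langle w,x\rangle})$. Take any marginal with a density and bounded support on which $h_\eta$ is not constant. Then Assumption 1 fails at level $0$ for the class of all polynomials of degree at most $k$ that map the support into $[0,1]$, for every $k\ge1$. This holds even when Massart's condition is satisfied and $k$ is so large that the uniform approximation error is negligible.*

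The next two examples show that neither the second dimension nor the constants can be dropped.

**Example 2** *Let $\mu$ be uniform on $\{\frac12\le|x|\le1\}\subset\mathbb R$, and let $\mathcal F$ be the affine functions. Take any $\eta$ with $\eta(0)=\frac12$ and $\eta'\in[a,\frac54a]$ on $[-1,1]$, where $0<a\le\frac25$. The slope of $f_Q$ is an average of chord slopes of $\eta$, so it lies in $[a,\frac54a]$. Hence $|f_Q(0)-\frac12|\le a/4$, and $f_Q$ has the Bayes sign with margin $a/4$.*

**Example 3** *Let $\mathcal F=\{\frac12(1+\langle w,x\rangle):|w|\le1\}$, and let $\mu$ be uniform on $B\cup-B$, where $B$ is the ball of radius $0.1$ about $e_1/2$. Take any $\eta$ that is at least $0.9$ on $B$ and at most $0.1$ on $-B$. Every member of $\mathcal F$ is underconfident everywhere, so first-order optimality makes the coefficient vector of $f_Q$ a normalized point of $B$. Thus $f_Q$ has the Bayes sign with margin $0.1$.*

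## 3. Approximate Rigidity via Thin Slabs

The regions used in Theorem 5 may be too small for any learner to encounter. We now determine how large a violating region must exist. Let $\mathcal A$ denote the affine functions on $\mathbb R^d$, and put

$$\alpha_p:=\inf_{f\in\mathcal A}\|\eta-f\|_p .$$

From here on, $c,C>0$ depend only on $K$, and $c_p,C_p>0$ depend only on $K$ and $p$.

**Theorem 6** *Let $\mu$ be $K$-regular, let $|\eta-\frac12|\le\sigma$, and let $1\le p<3$. Let $\mathcal F\subseteq\mathcal A$ be a convex class containing every affine $f$ with $\|f-\frac12\|_2\le C\sigma$. If $\alpha_p>0$, there is a set $Q$ with*

$$\mu(Q)\ \ge\ c_p\,\frac{\alpha_p}{\sigma}\qquad\text{and}\qquad\mu\left(h_{f_Q}\ne h_\eta\right)\ \ge\ c .$$

*If $\mu$ has bounded support, the same holds for $p=3$, with $c_3$ also depending on the radius of the support.*

For $\mathcal F=\mathcal A$, we can take $\sigma=\frac12$, so the theorem applies to every $\eta$. On a bounded support, it also applies to the class of all $[0,1]$-valued affine functions once $\sigma$ is small enough. Under Massart's condition with parameter $\gamma$, the fit $f_Q$ has classification excess risk at least $2c\gamma$.

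**Corollary 7** *In the setting of Theorem 6, Assumption 1.1 at level $\tau$ implies $\|\eta-f^*\|_2\le C\sigma\tau$, where $f^*=f_{\mathcal X}$.*

Already at level $\tau=n^{-1/2}$, the squared approximation error is $O(1/n)$. It is then absorbed by the estimation term in the $n$-sample bounds of Bartlett et al. (2006).

Theorem 6 follows from a description of how far the fit can be moved.

**Theorem 8** *Let $\mu$ be $K$-regular, let $\mathcal F=\mathcal A$, and let $p$ be as in Theorem 6, with $\alpha_p>0$. Suppose $|\eta-f_\circ|\le\sigma$ for some $f_\circ\in\mathcal A$. For every classifier $h$ and every $R\ge C\sigma$, there are a set $Q$ and a function $z(x)=\langle\theta,x\rangle-b$, with $|\theta|=1$ and $|b|\le C$, such that*

$$\mu(Q)\ge c_p\frac{\alpha_p}{R},\qquad\|f_Q-f_\circ-Rz\|_2\le C\sigma,\qquad\mu\left(\mathbb 1\{z>0\}\ne h\right)\ge c .$$

**Proof Idea:** Scale so that $R=1$, and suppose no fit on a region of mass about $t$ has slope above $1$.

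1. On a slab $\{|z|\le t\}$, reweighting a residual of size $e$ changes the slope by about $e/t$. So $\eta$ is within $O(t)$ of an affine function on most of each slab.
2. These functions agree where slabs cross. We glue them into one function $f_0$ that is $O(t)$-accurate on a set of constant mass.
3. A slab resists a change of slope with strength $\int z^2\approx t^3$. A point with error $r=\eta-f_0$, at distance about $|r|$ from the slab, pulls on the slope with strength $r^2$. A fraction of about $|r|$ of all slabs pass at that distance. Averaging over slabs gives, up to a weight, $\int|r|^3\lesssim t^3$.

The proofs are in Appendix B. The following converse shows that the conclusion is sharp.

**Lemma 9** *Let $\mu$ be $K$-regular and $\mathcal F=\mathcal A$. For every $f_\circ\in\mathcal A$, $p\in[2,\infty]$ and $Q$ of mass $\tau>0$,*

$$\|f_Q-f_\circ\|_2\le C\tau^{-1-1/p}\,\|\eta-f_\circ\|_p .$$

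**Proof** Put $v=f_Q-f_\circ$. By Lemma 13 with $k=0$, contractivity of projections, and Hölder's inequality,

$$c\tau^3\|v\|_2^2\le\int_Qv^2\le\int_Q(\eta-f_\circ)^2\le\tau^{1-2/p}\|\eta-f_\circ\|_p^2.\qquad■$$

**Example 4 (The rate and the exponent 3 are optimal)** *Let $\mu$ be uniform on $\{x\in[-1,1]^3:|x_1|\ge\frac12\}$. For $\sigma\le\frac12$, $\epsilon\le\frac18$ and $\omega\le1$, set*

$$f_\circ=\tfrac12+\tfrac{\sigma}{2}x_1,\qquad\eta=f_\circ+\epsilon\sigma\operatorname{sign}(x_2x_3)\,\mathbb 1\{|x_2|\le\omega\}.$$

*By symmetry and convexity, $f_\circ$ is a best affine approximation in every $L_p$, so $\alpha_p=\epsilon\sigma\omega^{1/p}$. Any affine function within $c\sigma$ of $f_\circ$ in $L_2$ has the Bayes sign with margin $\sigma/8$.*

*For $\omega=1$, Lemma 9 with $p=\infty$ gives Assumption 1 at level $C\epsilon=C\alpha_p/\sigma$. So the mass in Theorem 6 cannot be improved. For $\epsilon=\frac18$, Lemma 9 with $p=2$ gives Assumption 1 at level $C\omega^{1/3}$. For $p>3$, this is $o(\alpha_p/\sigma)$ as $\omega\to0$, so the theorem fails for every such $p$.*

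**Remark 10** *Conditioning on $Q$ is a covariate shift with density ratio $1/\mu(Q)$. For every $\eta$ and every $B\ge C\sigma/\alpha_2$, Theorem 8 gives a region of mass at least $1/B$ that moves the fit by at least $cB\alpha_2$. By Lemma 9, no such region moves it by more than $CB\alpha_\infty$.*

## 4. Discussion

For linear classes on continuous multivariate inputs, requiring the correct sign on all large subdistributions already requires the class to model $\eta$ accurately. We close with four points on the scope of this conclusion.

1. Our results concern the assumption, and do not show that the algorithm of Aiyer et al. fails. That algorithm meets only particular regions, and trusts each fit only where it is confident. The errors in Theorem 6 lie mostly outside $Q$. A condition that uses these features of the algorithm could allow more misspecification.

2. Theorem 8 extends to losses $\Phi(v)-yv$ with $0<\ell\le\Phi''\le L$. Its proof does not use $\eta\in[0,1]$, so it applies to $g=(\Phi')^{-1}(\eta)$. If $f$ is the least-squares fit to $g$ with weight $q$, then $f$ minimizes the surrogate risk with weight $q\ell(g-f)/(\eta-\Phi'(f))$, taken to be $q$ where $g=f$. This weight lies between $q\ell/L$ and $q$.

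3. Nonparametric classes can behave differently. Suppose $\mathcal F$ consists of all $L$-Lipschitz functions, and $\eta$ lies between two members that have the Bayes sign with a margin. Clipping any fit to lie between these two keeps it in $\mathcal F$ and reduces its error pointwise. So the assumption, read on $Q$, holds without realizability.

4. We have not proved a quantitative version of Theorem 5 for general smooth features, or for affine functions with $d=2$.

## References

S. Aiyer, A. Ganju, K. Sridharan, and V. Sriraman. Active and passive learning via regression: Beyond realizability. Manuscript.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*, 2024.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

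A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

A. Buja et al. Models as approximations, Parts I and II. *Statistical Science*, 34, 2019.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

A. Ganju, S. Aiyer, V. Sriraman, and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

C. Z. Gilstein and E. E. Leamer. The set of weighted regression estimates. *Journal of the American Statistical Association*, 78, 1983.

S. Gupta and D. Rothenhäusler. The s-value: Evaluating stability with respect to distributional shifts. In *NeurIPS*, 2023.

S. Hanneke and L. Yang. Surrogate losses in passive and active learning. *Electronic Journal of Statistics*, 13, 2019.

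A. R. Klivans, P. M. Long, and A. K. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. In *RANDOM*, 2009.

D. Maran and C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.

A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. In *ICLR*, 2023.

W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55, 1987.

R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

H. White. Using least squares to approximate unknown regression functions. *International Economic Review*, 21, 1980.

Y. Zhu and R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.

## Appendix A. Proofs for Exact Rigidity

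We use the following standard fact from geometric measure theory.

**Lemma 11** *Let $u$ be measurable on a measurable set $E\subseteq\mathbb R^d$. Let $E'$ be the set of $x\in E$ such that, near $(x,u(x))$, the graph of $u$ avoids an open double cone with that vertex. Then $u$ is approximately differentiable at almost every point of $E'$.*

**Proof** Split the graph over $E'$ into countably many pieces, so that the differences of points within each piece avoid one fixed circular double cone. On each piece, projection along the axis has a Lipschitz inverse. Extend this inverse to a Lipschitz map $(\Psi_1,\Psi_2):\mathbb R^d\to\mathbb R^d\times\mathbb R$.

The set where $D\Psi_1$ is singular or undefined has null image under $\Psi_1$. Its complement is covered by countably many sets on which $\Psi_1$ has a Lipschitz inverse (Federer (1969), 3.2.2 and 3.2.3). Hence, almost everywhere on $E'$, $u$ agrees with one of countably many Lipschitz functions. Rademacher's theorem and the Lebesgue density theorem finish the proof. ■

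**Proof of Theorem 5** Let $m=\dim V\ge3$ and $s=2h_\eta-1$. Define the open subset of $V$

$$U=\left\{f\in\operatorname{int}\mathcal F:\ \mu\left(s\cdot(f-\tfrac12)<0\right)>0\right\}.$$

Let $A$ be a set of full mass, on which the density of $\mu$ is positive, such that at each $x\in A$:

- Definition 2.2 holds and $\eta$ is approximately continuous;
- $x$ is a Lebesgue density point of the set where the density is positive and $s=s(x)$.

Call a tuple of points of $A$ *independent* if its evaluation functionals on $V$ are linearly independent. Call it *feasible* if it is independent and some $f\in U$ agrees with $\eta$ on it. Feasibility is an open condition on the pairs $(x_i,\eta(x_i))$, so it is measurable.

We repeatedly use a consequence of Definition 2.1: requiring a nonzero subspace of $V$ to vanish at one more random point almost surely lowers its dimension by one.

*Step 1: no $m$-tuple is feasible.* Suppose $f\in U$ agrees with $\eta$ at independent $x_1,\dots,x_m$. The sets

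$$Q_i=\{x:|x-x_i|<\epsilon,\ |\eta(x)-\eta(x_i)|<\epsilon\}$$

have positive mass. Take $q$ proportional to $\sum_i\mathbb 1_{Q_i}/\mu(Q_i)$. As $\epsilon\to0$, the rescaled normal equations over $V$ converge to the nonsingular system solved by $f$. So for small $\epsilon$, the minimizer over $V$ lies in $U$ and equals $f_q$. This remains true for $q+\kappa(1-q)$ with small $\kappa>0$. Lemma 4 then gives a set $Q$ whose fit misclassifies a subset of $Q$ of positive mass, a contradiction.

*Step 2: tangent interpolants.* Let $E\subseteq A$ have positive mass. After removing a null set, every point of $E$ is a density point of $E$. Suppose that, for some $1\le k\le m-1$, feasible tuples have positive measure in $E^k$ and measure zero in $E^{k+1}$.

For almost every feasible $(x,y)\in E\times E^{k-1}$, the extension $(x,y,x')$ is infeasible for almost every $x'\in E$. Let $f\in U$ interpolate $\eta$ on $(x,y)$, and let $v\in V$ vanish on $(x,y)$. There is an $\epsilon>0$ such that $f+\lambda v\in U$ for $|\lambda|<\epsilon$. Therefore

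$$|\eta(x')-f(x')|\ge\epsilon|v(x')|\tag{1}$$

for almost every $x'\in E$. By approximate continuity, (1) holds for every $x'\in E$.

Let $N_x=\{v\in V:v(x)=0,\nabla v(x)=0\}$, which has dimension at most $m-3$. The functions vanishing on $(x,y)$ form a space of dimension $m-k$. For almost every $y$, those among them that lie in $N_x$ form a space of dimension at most $\max(m-k-2,0)$. So the gradients $\nabla v(x)$ of functions vanishing on $(x,y)$ span a space of dimension at least $\min(2,m-k)$.

Choose such a $v$ with $\xi=\nabla v(x)\ne0$. By (1), near $(x,\eta(x))$ the graph of $\eta|_E$ avoids a double cone with axis $(\xi,\langle\nabla f(x),\xi\rangle)$. By Lemma 11, for almost every feasible tuple, $\eta$ has an approximate gradient $\nabla\eta(x)$. Expanding (1) at $x$ gives

$$|\langle\nabla\eta(x)-\nabla f(x),\xi'\rangle|\ge\epsilon|\langle\nabla v(x),\xi'\rangle|\qquad\text{for all }\xi'.$$

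This holds for every $v$ vanishing on $(x,y)$, with $\epsilon$ depending on $v$. So all of their gradients at $x$ are multiples of $\nabla\eta(x)-\nabla f(x)$. This forces $k=m-1$. Moreover, a suitable $f_{x,y}=f+\lambda v$ agrees with $\eta$ on $(x,y)$ and has gradient $\nabla\eta(x)$ at $x$.

*Step 3: the last point is free.* For almost every $y_1,\dots,y_{m-3}$, no nonzero member of $N_x$ vanishes at all of them. Hence $f_{x,y}$ is determined by $x,y_1,\dots,y_{m-3}$, and yet it agrees with $\eta$ at $y_{m-2}$. By Fubini's theorem, $\eta$ agrees with one member of $V$ on a subset of $E$ of positive mass. If almost every tuple in $E^{m-1}$ is feasible, this subset has full mass in $E$.

*Step 4: the case $\mathcal F=V$.* Almost every $(x,y)\in A^{m-1}$ is independent, and has a $v$ vanishing on it with $\nabla v(x)\ne0$. By the density property of $x$, we have $sv<0$ on a set of positive mass. So for any interpolant $f$, the function $f+\lambda v$ lies in $U$ for large $\lambda$. Almost every $(m-1)$-tuple is thus feasible, and Steps 1–3 with $E=A$ prove part 1.

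*Step 5: classes containing the constants.* Since $0\in\mathcal F$ and $\mathcal F$ spans $V$, there is an $\bar f\in\operatorname{int}\mathcal F$. Let $x\in A$ have $\eta(x)\notin\{0,\frac12,1\}$. For small $\epsilon$, choose a constant $a\in[0,1]$ so that $f=\epsilon\bar f+(1-\epsilon)a$ satisfies $f(x)=\eta(x)$. This $f$ is interior to $\mathcal F$ and tends to the constant $\eta(x)$ as $\epsilon\to0$. Both values of $s$ have positive mass, so $f\in U$ for small $\epsilon$.

Every such point is therefore feasible. By Steps 1–3, each set of such points of positive mass has a subset of positive mass on which $\eta$ agrees with a member of $V$. A maximal disjoint family of these subsets is countable and covers almost all such points. The three excluded values are constants in $V$.

Finally, an analytic function on a connected open set that vanishes on a set of positive measure vanishes identically. This gives the last claim. ■

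## Appendix B. Proofs for Approximate Rigidity

### B.1. Proof of Main Theorem

For an affine $v=\langle w,x\rangle+w_0$, write $[v]=(|w|^2+w_0^2)^{1/2}$ and $\partial_\theta v=\langle w,\theta\rangle$. By Lemma 13 below, $[v]$ is comparable to $\|v\|_2$. Write $\Pi x=(x_1,x_2)$.

Fix a measurable $g$ with $|g|\le1$, a classifier $h$, and $t\in(0,1]$. In this appendix, $f_q$ is the affine least-squares fit to $g$ with weight $q$. A *slab* is a set $S=\{|z|\le t\}$, where $z=\langle\theta,x\rangle-b$ and $|\theta|=1$.

Given constants $\beta,\delta_0>0$, call $S$ *aligned* if $\mathbb 1\{z>0\}$ or $\mathbb 1\{z<0\}$ differs from $h$ on mass at most $\beta$. We refer to these as the two *types* of aligned slab. Call a weight $q$ a *lever* if, for some non-aligned slab $S$:

- (a) $q\ge\frac13$ on a subset of $S$ of mass at least $\delta_0t$;
- (b) $\int_{S^c}q\le t$;
- (c) $|\partial_\theta f_q|>1$.

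**Lemma 12** *There are $\beta,\delta_0,t_0>0$, depending only on $K$, with the following property. If $t\le t_0$ and there is no lever, then some affine $f_0$ with $[f_0]\le C$ satisfies*

$$\int\frac{\min(|g-f_0|,1)^3}{1+|\Pi x|}\le Ct^3 .$$

We prove this lemma in Section B.3.

**Proof of Theorem 8** Put $g=(\eta-f_\circ)/R$ and $\sigma'=\sigma/R$. Then $|g|\le\sigma'$, and we may assume $\sigma'$ is below a small constant. Fits to $g$ and to $\eta$ correspond under the same transformation.

Suppose there is no lever, and put $r=g-f_0$. We have $|r|\le\min(|r|,1)(1+|r|)$. With $1/p'=1/p-1/3$, Hölder's inequality and Lemma 12 give

$$\frac{\alpha_p}{R}\le\|r\|_p\le Ct\,\left\|(1+|r|)(1+|\Pi x|)^{1/3}\right\|_{p'}\le C_pt .$$

The last norm is bounded because $f_0$ and $\Pi x$ have exponential tails. For $p=3$, it is bounded in terms of the radius of the support. We may take $C_p\ge1/t_0$. Since $\alpha_p\le R$, the value $t=\alpha_p/(2C_pR)$ is at most $t_0$, and it contradicts the display. So a lever $q$ exists for this $t$. Let $S$ be its slab. By (a) and the decay of the density, $|b|\le C$.

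Let $q_\kappa=q+\kappa(1-q)$ for $\kappa\in[0,1]$. The fit $f_{q_\kappa}$ is continuous in $\kappa$, and contractivity of projections gives

$$\int q_\kappa f_{q_\kappa}^2\le\sigma'^2\int q_\kappa\le\sigma'^2(Ct+\kappa).\tag{2}$$

For $\kappa=t$, the bound $q_\kappa\ge t$ and (2) give $[f_{q_\kappa}]\le C\sigma'<1$. By (c), there is therefore a $\kappa\in(0,t)$ with $|\partial_\theta f_{q_\kappa}|=1$.

After changing the sign of $z$ if needed, $f_{q_\kappa}=z+a$ with $\partial_\theta a=0$. By (a), Lemma 13 and (2), we have $ct[a]^2\le C\sigma'^2t$, so $\|a\|_2\le C\sigma'$. Also $\int q_\kappa\ge\delta_0t/3$, and $S$ is not aligned. Lemma 4 now gives the required $Q$. Since $q_\kappa>0$ everywhere, $Q$ can be chosen to meet any prescribed set of positive mass in positive mass. ■

**Proof of Theorem 6** Apply Theorem 8 with $f_\circ=\frac12$, $h=h_\eta$ and $R=\Lambda\sigma$. The resulting fit to $\eta$ is $\frac12+R(z+a)$, with $\|a\|_2\le C/\Lambda$. Its classifier agrees with $\mathbb 1\{z>0\}$ unless $|z|\le|a|$. For any $\epsilon>0$, this event has mass at most $C\epsilon+C/(\Lambda\epsilon)^2$.

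Choose the constants $\epsilon$ and $\Lambda$ to make this at most $\beta/2$. The fit then disagrees with $h_\eta$ on mass at least $\beta/2$. It is within $C\Lambda\sigma$ of $\frac12$ in $L_2$, so it lies in $\mathcal F$ and is also the minimizer over $\mathcal F$. ■

### B.2. Anti-Concentration Lemma

Let $k\in\{0,1,2\}$, and let $z_i=\langle\theta_i,x\rangle-b_i$ for orthonormal $\theta_1,\dots,\theta_k$. Put $S=\{|z_i|\le t\text{ for all }i\}$. Each affine $v$ has a unique decomposition $v=a+\sum_is_iz_i$ with $\partial_{\theta_i}a=0$ for all $i$. Define

$$N_S(v)=[a]+t\sum_i|s_i|.$$

**Lemma 13** *For nonzero affine $v$, $N=N_S(v)$ and $\delta>0$:*

1. *$\mu(S)\le Ct^k$ and $\int_Sv^4\le Ct^kN^4$;*
2. *$\mu(S\cap\{|v|\le\delta N\})\le C\delta t^k$;*
3. *if $T\subseteq S$ and $\mu(T)\ge\delta t^k$, then $\int_Tv^2\ge c\delta^3t^kN^2$.*

**Proof** Write $a=a_1y+a_0$, where $y$ is a unit linear coordinate orthogonal to the $\theta_i$. The joint density of $(z_1,\dots,z_k,y)$ is at most $Ce^{-|y|/C}$. This gives part 1.

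For part 2, we may assume $\delta\le0.1$. If some $t|s_i|\ge N/10$, then for fixed values of the other coordinates, $z_i$ is confined to an interval of length $20\delta t$.

Otherwise $[a]\ge0.8N$, and $|v-a|\le0.2N$ on $S$. Fix the $z_i$. If $|a_1|\ge0.4N$, then $y$ is confined to an interval of length $5\delta$. If not, then $|a_0|\ge0.69N$, and the event requires $|a_1y|\ge N/3$. It is empty if $a_1=0$. Otherwise, with $L=N/|a_1|$, it confines $y$ to a set of length $2\delta L$ at distance at least $L/3$ from zero. Integrating the density bound proves part 2 in every case.

For part 3, part 2 shows that $|v|>c\delta N$ on at least half of $T$. ■

### B.3. Intermediate Lemmas

**Lemma 14** *For any set $S$ of positive mass and any affine $u$, there is a weight $q$ with $\frac13\mathbb 1_S\le q\le\mathbb 1_S$ and*

$$\int_S(f_q-f_S)\,u=\frac12\int_S|g-f_q|\,|u| .$$

**Proof** Minimize $\int_S\left(1+\frac12\operatorname{sign}(u\cdot(g-f))\right)(g-f)^2$ over affine $f$. This objective is convex, differentiable and coercive. At a minimizer $f$, the residual $e=g-f$ satisfies

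$$\int_S\left(e+\tfrac12\operatorname{sign}(u)|e|\right)v=0\qquad\text{for all affine }v.$$

These are the normal equations for $q=\frac23\left(1+\frac12\operatorname{sign}(ue)\right)\mathbb 1_S$, so $f=f_q$. Take $v=u$ and use $\int_Seu=\int_S(f_S-f_q)u$. ■

For the rest of this section, assume that $t\le t_0$ and that there is no lever. We shrink $\beta,\delta_0,t_0$ finitely many times. None of the constants obtained below depends on these three.

**Lemma 15** *Every non-aligned slab $S$ with $\mu(S)\ge\delta_0t$ has an affine $a_S$ such that, for all $M\ge1$,*

$$\mu\left(S\cap\{|g-a_S|>Mt\}\right)\le Ct/\sqrt M .$$

**Proof** Let $u$ be the affine function with $\int_Suv=\partial_\theta v$ for all affine $v$. By Lemma 13.1,

$$1=\int_Suz\le Ct^2N_S(u).$$

Take $q$ from Lemma 14, and set $a_S=f_q$. Both $q$ and $\mathbb 1_S$ satisfy (a) and (b), so neither satisfies (c). Hence $\int_S|g-a_S||u|\le4$.

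By Lemma 13.2, the part of $S$ where $|u|\le N_S(u)/\sqrt M$ has mass at most $Ct/\sqrt M$. In the rest of $S$, Markov's inequality bounds the mass of $\{|g-a_S|>Mt\}$ by $4/(\sqrt M\,tN_S(u))\le Ct/\sqrt M$. ■

**Lemma 16** *There are an affine $f_0$ with $[f_0]\le C$ and a set $G$ with $\mu(G)\ge c$, on which $|g-f_0|\le Ct$ and $|\Pi x|\le C$.*

**Proof** For $i=1,2,3$, partition $\mathbb R^d$, up to null sets, into slabs normal to $e_i$. Let $S_i(x)$ be the slab containing $x$. For constants $\delta,M$ to be chosen, write $E_S=S\cap\{|g-a_S|>Mt\}$. Call $x$ *typical* if, for all $i\ne j$:

1. $S_i(x)$ is not aligned;
2. $\mu(S_i(x))\ge\delta t$ and $\mu(S_i(x)\cap S_j(x))\ge\delta t^2$;
3. $E_{S_i(x)}$ has at most a third of the mass of $S_i(x)\cap S_j(x)$.

We first show that most points are typical. The halfspaces of two aligned slabs of the same type differ on mass at most $2\beta$. So aligned slabs with a common normal cover mass at most $4\beta+Ct$.

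A slab or a two-slab cell with offset $b$ has mass at most $Ct^ke^{-|b|/C}$, where $k=1$ or $2$. Summing the inequality $\min(\delta t^k,\mu(S))\le\sqrt{\delta t^k\mu(S)}$ shows that condition 2 fails on mass at most $C\sqrt\delta$. Fix a small $\delta$, and take $\delta_0\le\delta$.

Each direction has at most $1/(\delta t)$ slabs of mass at least $\delta t$. By Lemma 15, the points that satisfy conditions 1 and 2 but not 3 have mass at most $C/(\delta\sqrt M)$. For large $M$ and small $\beta,t_0$, typical points therefore have mass at least $\frac12$. We also take $M$ large enough that $\mu(E_S)\le\delta t/4$.

Fix a cell $S_1\cap S_2$ of positive mass in which at least half the mass is typical. Its typical points have mass at least $\delta t^2/2$, while each slab $S_3$ meets it in mass at most $Ct^3$. So at least $c/t$ slabs $S_3$ contain a typical point of this cell.

Consider one such $S_3$, and write $a_i=a_{S_i}$. On a third of $S_i\cap S_j$, we have $|a_i-a_j|\le2Mt$. Lemma 13 gives $N_{S_i\cap S_j}(a_i-a_j)\le Ct$. The three offsets are bounded by $C$, by condition 2. Hence, in the basis $1,z_1,z_2,z_3,x_4,\dots,x_d$, the coefficients of $z_i$ and $z_j$ in $a_i-a_j$ are $O(1)$, and the other coefficients have Euclidean norm $O(t)$.

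Define

$$f_0=a_1+(\partial_{e_1}a_2-\partial_{e_1}a_1)\,z_1,$$

which does not depend on $S_3$. The coefficient of $z_1$ in $a_3-f_0$ is that of $a_3-a_2$, and its other coefficients are those of $a_3-a_1$. Thus $N_{S_3}(a_3-f_0)\le Ct$.

By Lemma 13.1 and Markov's inequality, $|a_3-f_0|\le Ct$ on $S_3$ outside mass $\delta t/4$. So $|g-f_0|\le Ct$ on a subset of $S_3$ of mass at least $\delta t/2$. These subsets are disjoint for the $c/t$ choices of $S_3$, so their union has mass at least $c$. Intersect it with $\{|\Pi x|\le C\}$, for a large $C$, to obtain $G$. Since $|f_0|\le C$ on $G$, Lemma 13.3 with $k=0$ gives $[f_0]\le C$. ■

Put $r=g-f_0$. Call a slab $S$ *anchored* if it is not aligned and $\mu(S\cap G)\ge\delta_1t$, where $\delta_1$ is the constant in the next lemma. We now use only normals in the unit circle of the $(x_1,x_2)$-plane.

**Lemma 17** *There are constants $\delta_1,\zeta_0>0$ such that, for every $P\in\mathbb R^2$ and $|\zeta|\le\zeta_0$, the slab*

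$$S_\theta=\{x:|\langle\theta,\Pi x-P\rangle+\zeta|\le t\}$$

*is anchored for a set of $\theta$ of arc length at least $c/(1+|P|)$.*

**Proof** Choose $\zeta_0\le1$ so that every set $\{|\Pi x-P|\le4\zeta_0\}$ has mass at most $\mu(G)/4$, and take $t_0\le\zeta_0$.

We first bound the mass that aligned slabs $S_\theta$ cover outside this set. Split the circle into six closed arcs of length $\pi/3$. For one arc and one type, the aligned directions form a closed set. If it is nonempty, let $\theta_-,\theta_+$ be its extreme points.

Suppose $x\in S_\theta$ for some $\theta$ between them, and $|\Pi x-P|>4\zeta_0$. Then $|\langle\theta,\Pi x-P\rangle|\le\frac12|\Pi x-P|$, so this inner product is monotone in the direction along the whole arc. Hence $x$ lies in $S_{\theta_-}$, in $S_{\theta_+}$, or in the symmetric difference of their halfspaces. The total mass covered is thus at most $C(\beta+t)$, which we make smaller than $\mu(G)/4$.

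At least half of $G$ remains after removing both sets. Fix a remaining point $x$, and put $D=|\Pi x-P|$. The function $\theta\mapsto\langle\theta,\Pi x-P\rangle$ is $D$-Lipschitz, and its range contains $[-\zeta-t,-\zeta+t]$. So $x\in S_\theta$ for a set of directions of length at least $2t/D$, all of them non-aligned. Since $D\le C+|P|$,

$$\int_{\{\theta:\ S_\theta\text{ not aligned}\}}\mu(S_\theta\cap G)\,d\theta\ge\frac{ct}{1+|P|}.$$

The integrand is at most $Ct$. It vanishes unless $|\langle\theta,P\rangle|\le C$, which holds on a set of length at most $C/(1+|P|)$. For a small constant $\delta_1$, the directions with integrand below $\delta_1t$ contribute at most half of the lower bound. The claim follows. ■

We now take $\delta_0\le\delta_1$.

**Lemma 18** *There is a constant $\lambda\ge2$ such that every anchored slab $S=\{|z|\le t\}$ satisfies*

$$\int z^2\,\mathbb 1\{|z|\ge\lambda^4t,\ r/z\ge\lambda\}\le t^3 .$$

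**Proof** The constants in this proof do not depend on $\lambda$. If the bound fails, the set in the indicator has a subset $B$ with $\int_Bz^2=t^3$. In particular $\mu(B)\le t$. Put

$$T=S\cap G,\qquad q=\mathbb 1_T+\frac{\lambda z}{r}\,\mathbb 1_B .$$

This is a weight satisfying (a) and (b), so it does not satisfy (c). Writing $f_q-f_0=a+sz$ with $\partial_\theta a=0$, we get $|s|\le C$.

The density bound in the proof of Lemma 13 gives $\int_Ba^4/z^2\le C[a]^4/(\lambda^4t)$. By Hölder's inequality,

$$\int_B|az|\le\left(\int_Bz^2\right)^{3/4}\left(\int_B\frac{a^4}{z^2}\right)^{1/4}\le\frac{Ct^2[a]}{\lambda}.\tag{3}$$

The normal equations say that $\int q(r-a-sz)v=0$ for every affine $v$. On $T$, both $|r|$ and $|z|$ are at most $Ct$. On $B$, we have $qr=\lambda z$. Taking $v=a$, and using Lemma 13 and (3), gives

$$ct[a]^2\le\int qa^2=\int_T(r-sz)a+\int_B(\lambda-qs)za\le Ct^2[a].$$

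So $[a]\le Ct$. Taking $v=z$ now gives

$$\lambda t^3=\int_T(a+sz-r)z+\int_Bq(a+sz)z\le Ct^3,$$

which is false for a large enough constant $\lambda$. ■

**Proof of Lemma 12** Anchored slabs meet $G$, so their offsets satisfy $|b|\le C$. Integrate Lemma 18 over all anchored pairs $(\theta,b)$. For fixed $x$, substitute $\zeta=\langle\theta,\Pi x\rangle-b$, and apply Lemma 17 with $P=\Pi x$. By Fubini's theorem,

$$\int\frac{1}{1+|\Pi x|}\left(\int_{-\zeta_0}^{\zeta_0}\zeta^2\,\mathbb 1\{|\zeta|\ge\lambda^4t,\ r(x)/\zeta\ge\lambda\}\,d\zeta\right)d\mu(x)\le Ct^3 .$$

Let $\rho(x)=\min(|r(x)|/\lambda,\zeta_0)$. If $\rho(x)\ge2\lambda^4t$, the inner integral includes every $\zeta$ with the sign of $r(x)$ and $\rho(x)/2\le|\zeta|\le\rho(x)$. It is then at least $c\rho(x)^3$. Otherwise $\rho(x)^3\le Ct^3$. Hence

$$\int\frac{\rho^3}{1+|\Pi x|}\le Ct^3 .$$

Since $\rho\ge c\min(|r|,1)$, the lemma follows. ■
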